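\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\usepackage[colorlinks=true,linkcolor=red,citecolor=purple]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof that replay can increase forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that meets its tasks one at a time tends to lose accuracy on the earlier ones, and a standard remedy is to replay some of their samples. Mahdaviyeh et al.\ proved that in noiseless over-parameterized linear regression this remedy can backfire: replaying $m$ random samples can increase expected forgetting, provided that the dimension $d$ is large and $m$ is neither too small nor too large relative to $d$. We give a short proof of their theorem, consisting of one projection calculation and one use of monotone convergence. The proof covers every $d\ge3$ and every $1\le m\le d-2$, which is the largest possible range, with one pair of tasks serving for all $m$. It therefore also replaces their separate argument for $d=3$. Their worst case theorem follows from the same calculation.
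\end{abstract}

\section{Introduction}

A system that keeps learning must fit new data while preserving what it already knows. Sequential training often fails at the second goal, and the failure is known as catastrophic forgetting \citep{mccloskey}. Among the simplest defenses is sample replay, in which a few old examples are kept and trained on together with the new ones \citep{chaudhry}.

Linear regression offers a setting where this defense can be analyzed exactly. \citet{evron} showed that forgetting occurs there even when one linear model fits every task. \citet{mahdaviyeh} then showed that replay can make it worse. They first do so with an adversarially chosen sample. Their main theorem removes the adversary: for a suitable pair of task subspaces, Gaussian data and randomly chosen replay samples increase forgetting in expectation.

In this work we give a short proof of that theorem, based on the following observation. The learner always takes the shortest step that fits its current data. Replay adds constraints, so the step becomes longer. If the new task is nearly contained in the subspace of the old one, then almost all of the step lies in that subspace, where its squared length is exactly the forgetting.

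We keep the tasks of \citet{mahdaviyeh}, a hyperplane and a line, and make this observation precise by computing the step and letting the angle between the tasks tend to zero. No concentration bound or matrix inequality is needed. The only property of the replayed samples that enters the comparison is that they are almost surely in general position.

\section{Background and Setup}

\subsection{Background}\label{sec:background}

Theorem~3.5 of \citet{mahdaviyeh} states that for any target $w^*$ there are constants $c_1,c_2,c_3>0$ with the following property. Whenever
\begin{equation}\label{eq:range}
c_1<d,\qquad c_2m<d-1,\qquad d-1<\exp(m\log m)/c_3,
\end{equation}
there are two tasks in $\R^d$ for which replay of $m$ random samples from the first increases expected forgetting. It is implicit that $m\ge1$ and $w^*\ne0$, since for $w^*=0$ the learner never makes an error.

Their proof projects the replayed samples onto the null space of the second task, where they are no longer isotropic. It uses matrix inequalities to compare the projection onto their span with a uniformly random projection, and applies both tail bounds of \citet{dasgupta}. It then weighs the gain on the typical event against the loss on the tails. The constants are $(c_1,c_2,c_3)=(120,15,97)$.\footnote{We follow the arXiv version. Its proof ends with the condition $96(d-1)/m+2<e^m$, which for large $m$ is more restrictive than the last condition of \eqref{eq:range}. Theorem~\ref{thm:average} needs neither.} The case $d=3$, $m=1$ is their Theorem~C.1, which has its own proof by numerical estimates. We know of no other proof of these results, and we use none of the intermediate statements in theirs.

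\subsection{General Setup}

The model is that of \citet{evron} and \citet{mahdaviyeh}. Task $t\in\{1,\dots,T\}$ has a matrix $X_t\in\R^{n_t\times d}$, whose rows are its samples, and labels $y_t\in\R^{n_t}$. Norms are Euclidean and projections are orthogonal.

\begin{assumption}[Over-parameterized and realizable tasks]\label{as:main}
Every $X_t$ has rank less than $d$, and there is one $w^*\in\R^d$ with $y_t=X_tw^*$ for all $t$.
\end{assumption}

\citet{mahdaviyeh} also ask that $\|w^*\|\le1$ and that $w^*$ lie in the union of the row spans. Both theorems below accommodate these requirements.

\paragraph{Learning Procedure.}
The learner starts at $w_0=0$, and $w_t$ is the point closest to $w_{t-1}$ that satisfies $X_tw=y_t$. This is the limit of gradient descent on task $t$.

\begin{definition}[Forgetting]
The forgetting of $w$ on the training samples is
\[
F(w)=\frac1{T-1}\sum_{t=1}^{T-1}\|X_t(w-w^*)\|^2 .
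\]
\end{definition}

\paragraph{Replay.}
With replay, some samples of earlier tasks are added to the last task, together with their labels. The final iterate $\tilde w_T$ is the point closest to $w_{T-1}$ that fits the enlarged task.

\section{Replay Increases Forgetting by Lengthening the Update}

Both the worst case and the average case come from one formula, which describes a single step on a task of rank one.

\begin{lemma}[One step with replay]\label{lem:step}
Let $u,p$ be orthonormal, let $\eps>0$, and let $\Pi$ be the projection onto $p^\perp$. Suppose that the current iterate $w$ satisfies $w^*-w=ap$ for some $a\in\R$, that the samples of the new task span the line through $u+\eps p$, and that the replayed samples span a subspace $R\subseteq p^\perp$. Let $r$ be the projection of $u$ onto $R^\perp$, and let $q=\|r\|^2$. Then the next iterate $w^+$ satisfies
\begin{equation}\label{eq:step}
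\Pi(w^+-w^*)=\frac{a\eps}{q+\eps^2}\,r .
\end{equation}
Training without replay is the case $R=\{0\}$, in which $r=u$ and $q=1$.
\end{lemma}

The proof is in Appendix~\ref{app:step}. Replay forbids the learner to move along $R$, which leaves only the part $r$ of $u$ available. As long as $q$ is large compared with $\eps^2$, a shorter $r$ forces a longer move.

\subsection{Worst Case: One Replayed Sample Makes Forgetting Catastrophic}

We first recover Theorem~3.2 of \citet{mahdaviyeh}, in which replay raises forgetting from $O(1/T)$ to $\Theta(1)$.

\begin{theorem}[Worst case replay]\label{thm:worst}
For every $T\ge2$ and $d\ge3$ there are $T$ tasks satisfying Assumption~\ref{as:main}, with samples of unit norm and with $w^*$ among the samples, such that replay of one suitably chosen sample gives
\[
F(w_T)=\frac{2}{125\,(T-1)}\qquad\text{and}\qquad F(\tilde w_T)=\frac1{45}.
\]
\end{theorem}

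The design is theirs: replay moves the error from a sample that occurs once to a sample that occurs in every earlier task. Appendix~\ref{app:worst} reads both values off \eqref{eq:step}.

\subsection{Average Case: Random Replay of up to $d-2$ Samples}

\subsubsection{Average Case Setup}

Now $T=2$, and task $t$ is specified by a subspace of dimension $k_t<d$ with projection $\Pi_t$. Its $n_t\ge k_t$ training samples are drawn independently from $\mathsf N(0,\Pi_t/k_t)$, so they span the subspace almost surely. The $m$ samples to be replayed are chosen from the first task uniformly without replacement, independently of the data.

Forgetting is measured on a matrix $X_1'$ of $k_1$ fresh samples from the first task. We write $\cF_m$ for its expectation when $m$ samples are replayed, so that $\cF_0$ is the expected forgetting without replay. Since $X_1'$ is independent of $\tilde w_2$ and $\E[X_1'^\top X_1']=\Pi_1$,
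\begin{equation}\label{eq:test}
\cF_m=\E\,\|X_1'(\tilde w_2-w^*)\|^2=\E\,\|\Pi_1(\tilde w_2-w^*)\|^2 .
\end{equation}

\subsubsection{Average Case Results}

\begin{theorem}[Average case replay]\label{thm:average}
For every $d\ge3$ there is an $\eps>0$ with the following property. Let $u,p\in\R^d$ be orthonormal, let the first task be the hyperplane $p^\perp$, and let the second be the line through $u+\eps p$. Then for every $w^*\notin p^\perp$,
\[
\cF_m>\cF_0\qquad\text{for all }1\le m\le d-2 .
\]
In particular, for every $w^*\ne0$ these inequalities hold for a pair of tasks whose second subspace contains $w^*$.
\end{theorem}

This contains Theorem~3.5 of \citet{mahdaviyeh}, with $c_1=2$, $c_2=1$ and the last condition of \eqref{eq:range} dropped. It also contains their Theorem~C.1. The range of $m$ cannot be enlarged for any pair of tasks: if $m\ge d-1$, the replayed samples almost surely span the first subspace, and $\cF_m=0$.

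The proof is in Appendix~\ref{app:average}. In outline, \eqref{eq:step} makes forgetting proportional to $q/(q+\eps^2)^2$, which tends to $1/q$ as $\eps\to0$. Without replay $q=1$, and with replay $0<q<1$ almost surely.

\subsection{How Much Replay Can Increase Forgetting}

Theorem~\ref{thm:average} takes $\eps$ sufficiently small, while the original proof allows a fixed angle between the tasks. The following supplement, which the theorems above do not use, recovers that feature and gives the size of the increase.

\begin{proposition}\label{prop:size}
Take the tasks of Theorem~\ref{thm:average} with any $\eps>0$, and let $\theta=\arctan\eps$ be the angle between them. Let $w^*\notin p^\perp$ and $1\le m\le d-2$.
\begin{enumerate}
\item[(i)] As $\theta\to0$, the ratio $\cF_m/\cF_0$ tends to $(d-3)/(d-3-m)$ if $m\le d-4$, and to infinity otherwise.
\item[(ii)] If $d\ge11$, $m\le(d-1)/2$ and $\theta\le\pi/6$, then $\cF_m>\cF_0$.
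\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:size}. For comparison, the argument of \citet{mahdaviyeh} assumes $d>120$, $m<(d-1)/15$ and $\theta<\pi/6$, along with a lower bound on $m$.

\section{Related Work}

\citet{evron} described continual linear regression as a sequence of projections, linked it to the Kaczmarz method, and showed how forgetting depends on the angles between tasks. The closest work to ours is \citet{mahdaviyeh}. The phenomenon, the model, the hyperplane and line construction, and the design of the worst case example are all due to them. Our contribution is the small angle argument, together with the wider range of parameters that it gives.

The update behind Lemma~\ref{lem:step} is known. It is the subspace constrained Kaczmarz step of \citet[Lemma~3.1]{lok}, and it also underlies the orthogonal recursive fitting of \citet{min}. We rederive it in a few lines. The pole in Proposition~\ref{prop:size}(i) resembles the peak of minimum norm regression at the interpolation threshold \citep{belkin}.

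\citet{banayeeanzade} and \citet{he} compute the effect of replay when every task has isotropic Gaussian features in the whole space and tasks differ through their target vectors. The latter find that their memory error, defined through distances between parameters, need not be monotone in the number of replayed samples. In our setting the target is shared, and the effect comes from the relative position of the task subspaces.

\section{Conclusion}

For a hyperplane and a line that nearly lies in it, forgetting is essentially the squared length of the learner's step, and replay lengthens that step. This gives a short proof that random replay can increase expected forgetting, for every number of samples up to $d-2$. The argument does not say which general pairs of subspaces make replay harmful, a question raised by \citet{mahdaviyeh}. A natural next step is to extend \eqref{eq:step} to second tasks of higher rank.

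\appendix

\section{Proofs}

The complete proof of the main result, Theorem~\ref{thm:average}, consists of Appendices~\ref{app:step} and~\ref{app:average}.

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

Write $\Delta=w^+-w$, so that $w^+-w^*=\Delta-ap$. By the learning rule, $\Delta$ is the shortest vector for which $\Delta-ap$ is orthogonal to $R$ and to $u+\eps p$. Since $p\perp R$, these constraints are
\[
\Delta\perp R,\qquad \ip{\Delta}{u+\eps p}=a\eps .
\]
As $u-r\in R$, we may replace $u$ by $r$ in the second constraint, and we also have $r\perp p$. The vector $r+\eps p$ is orthogonal to $R$ and has squared norm $q+\eps^2$. By Cauchy--Schwarz, the shortest solution is therefore
\[
\Delta=\frac{a\eps}{q+\eps^2}\,(r+\eps p).
\]
Applying $\Pi$ to $\Delta-ap$ gives \eqref{eq:step}. \qed

\subsection{Proof of the worst case result}\label{app:worst}

Take orthonormal $u,v,p$, and set $w^*=(2u+p)/\sqrt5$ and $x=(u+v)/\sqrt2$. Each of the first $T-2$ tasks has the single sample $v$. Task $T-1$ has the samples $v$ and $x$, and task $T$ has the single sample $w^*$. All ranks are at most $2<d$.

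Since $v\perp w^*$, we have $w_{T-2}=0$, and then $w_{T-1}=2u/\sqrt5$. So Lemma~\ref{lem:step} applies to the last task with $a=1/\sqrt5$ and $\eps=1/2$. Both $v$ and $x$ lie in $p^\perp$, so \eqref{eq:step} determines the errors on them.

Without replay, $\Pi(w_T-w^*)=2u/(5\sqrt5)$. The squared error is $0$ on $v$ and $2/125$ on $x$, which occurs once. Hence $F(w_T)=2/(125(T-1))$.

With replay of $x$, we have $r=(u-v)/2$ and $q=1/2$, so $\Pi(\tilde w_T-w^*)=(u-v)/(3\sqrt5)$. The squared error is $0$ on $x$ and $1/45$ on $v$, which occurs $T-1$ times. Hence $F(\tilde w_T)=1/45$. \qed

\subsection{Proof of Theorem~\ref{thm:average}}\label{app:average}

\paragraph{Forgetting with and without replay.}
Let $a=\ip{w^*}{p}\ne0$. The iterate $w_1$ is the projection of $w^*$ onto $p^\perp$, so $w^*-w_1=ap$. Lemma~\ref{lem:step} and \eqref{eq:test} give
\begin{equation}\label{eq:both}
\frac{\cF_0}{a^2\eps^2}=\frac1{(1+\eps^2)^2}<1,
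\qquad
\frac{\cF_m}{a^2\eps^2}=\E\left[\frac{q}{(q+\eps^2)^2}\right].
\end{equation}
Here $q$ is the squared distance from the unit vector $u$ to the span of $m$ independent isotropic Gaussian vectors in the $(d-1)$-dimensional space $p^\perp$. Its law depends only on $d$ and $m$.

\paragraph{Letting the angle tend to zero.}
Let $1\le m\le d-2$. Almost surely $q<1$, because the first replayed sample is not orthogonal to $u$. Almost surely $q>0$, because $u$ and the $m\le d-2$ replayed samples are linearly independent. By monotone convergence, as $\eps\downarrow0$,
\[
\E\left[\frac{q}{(q+\eps^2)^2}\right]\ \uparrow\ \E\left[\frac1q\right]\in(1,\infty].
\]
So for $\eps$ small enough, depending only on $d$, the expectation in \eqref{eq:both} exceeds $1$ for each of the finitely many $m$. Thus $\cF_m>\cF_0$.

For the last statement, given $w^*\ne0$, rotate the pair $(u,p)$ so that $u+\eps p$ is a positive multiple of $w^*$. Then $w^*$ lies in the second subspace and $\ip{w^*}{p}>0$. \qed

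\subsection{Proof of Proposition~\ref{prop:size}}\label{app:size}

The identities \eqref{eq:both} hold for every $\eps>0$. By rotation invariance, $q$ has the law of the sum of squares of $d-1-m$ coordinates of a uniformly random unit vector in $\R^{d-1}$. This is the $\mathrm{Beta}\big(\frac{d-1-m}2,\frac m2\big)$ distribution, for which
\[
\E[q]=1-\frac m{d-1},\qquad
\frac{\E[q^2]}{\E[q]}=1-\frac m{d+1},\qquad
\E\left[\frac1q\right]=
\begin{cases}
\dfrac{d-3}{d-3-m}&\text{if }m\le d-4,\\[6pt]
\infty&\text{otherwise.}
\end{cases}
\]
Part (i) follows, since $\cF_m/\cF_0\to\E[1/q]$ by Appendix~\ref{app:average}.

For part (ii), apply Jensen's inequality to the convex function $s\mapsto(s+\eps^2)^{-2}$, under the law of $q$ reweighted by $q/\E[q]$. Using $1+\eps^2=1/\cos^2\theta$, we get
\[
\frac{\cF_m}{\cF_0}\ \ge\ \frac{(1+\eps^2)^2\,\E[q]}{\big(\eps^2+\E[q^2]/\E[q]\big)^2}
=\frac{1-\frac m{d-1}}{\big(1-\frac{m\cos^2\theta}{d+1}\big)^2}.
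\]
Put $y=\frac{3m}{4(d+1)}$, so that $0<y<3/8$. Since $\cos^2\theta\ge3/4$, the last denominator is at most
\[
(1-y)^2=1-y(2-y)<1-\frac{39\,m}{32\,(d+1)}\le1-\frac m{d-1},
\]
where the final step uses $d\ge11$. Hence $\cF_m>\cF_0$. \qed

\end{document}
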